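\documentclass[prb,aps,amsmath,amssymb,twocolumn]{revtex4}

\newtheorem{theorem}{Theorem}
\newcommand{\eref}[1]{Eq.~(\ref{#1})}
\newcommand{\id}{\mathbf{1}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}\,}
\renewcommand{\Re}{\mathrm{Re}\,}
\renewcommand{\Im}{\mathrm{Im}\,}

\begin{document}

\title{Invariant construction and ensembles of integrable matrices of every type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An integrable family of type $M$ has $N-M$ nontrivial commuting members, each an $N\times N$ matrix linear in a real parameter. A complete basis-independent construction was known for $M=1$. We give one that produces all real symmetric, complex Hermitian and quaternion families of all types. It leads to rotationally invariant ensembles of each type, whose free parameters are $N+M-2$ exceptional points and a graph with $M-1$ independent cycles. We also prove that complex Hermitian type-$M$ families depend, up to a change of basis, on exactly $2N+\max(3M-5,\,M^2-2M-1)$ real parameters, provided $N\ge M+2$ and $(N,M)\ne(6,4)$. For $M\ge5$ this number is attained by an elementary construction. Its real symmetric version disproves the conjectured parameter count, which is linear in $M$.
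\end{abstract}

\maketitle

\section{Introduction}
\label{intro}

Random matrix theory (RMT) starts from a description of all Hermitian matrices that favors no basis\cite{mehta}. Its counterpart for exactly solvable systems, the integrable matrix theory (IMT) of Yuzbashyan, Shastry and Scaramazza\cite{YSS}, needs such a description of integrable Hamiltonians. So far it has a complete one only when the number of integrals of motion is maximal. Our aim is to provide it for any number of integrals.

The objects of IMT are self-adjoint $N\times N$ matrices $H(u)=T+uV$ with entries in $\K=\mathbb R$, $\Cx$ or $\mathbb H$. As usual, we label the three cases by $\beta=1,2,4$. By a \textit{commuting space} we mean a real vector space $\cL$ of such matrices that commute at every $u$ and include $\id$ and $u\id$. It is an \textit{integrable family}\cite{OY,YS} if every such matrix that commutes with $\cL$ lies in $\cL$, and the only $u$-independent members are multiples of $\id$. We write $\dim\cL=n+2$ and call $M=N-n$ the \textit{type}. Symmetry sectors of the Gaudin, Hubbard and XXZ models supply examples.

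We first recall what is known. Type-1 families were found by Shastry\cite{shastry} and parametrized by Owusu, Wagh and Yuzbashyan\cite{OWY}. Owusu and Yuzbashyan\cite{OY} treated real symmetric type 2 and gave an ``ansatz'' for higher types. They conjectured that a type-$M$ family is governed by a Riemann surface of genus $g\ge M-1$, hyperelliptic in the case of the ansatz. Numerical work\cite{OY,YS} further suggested that the ansatz is complete for $M=3$, and that real symmetric families of type $M\ge3$ have $2N+2M-5$ parameters, or $2N+2M-4$ if the scale of $u$ is counted, as it is here. Ref.~\onlinecite{YSS} proved that every type-1 family is determined by a ``reduced Hamiltonian'' $\ket\gamma\bra\gamma+uE$, put the ansatz in an invariant form, and defined the corresponding ensembles. Their level statistics were studied in Ref.~\onlinecite{SSY}.

The ansatz, however, covers only a part of the higher types, and Ref.~\onlinecite{YSS} left the invariant construction of all families with $M>3$ as an open problem. We solve it in Sect.~\ref{construction} for $\beta=1,2,4$, with no genericity assumption. In Sect.~\ref{genus} we show that the genus of a family and the number of components of its spectral curve are bounded in terms of $M$ alone, and we recover the reduced Hamiltonian at $M=1$. Sect.~\ref{pdf} defines ensembles of every type with unconstrained parameters. For $\beta=1$ the ansatz with real parameters has probability zero in these ensembles if $M\ge4$, and probability less than one already at $M=3$.

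The classification also allows us to determine how many families there are. Specifically, for $N\ge M+2$ and $(N,M)\ne(6,4)$, complex Hermitian type-$M$ families modulo changes of basis form a set of dimension
\begin{equation}
2N+\max\left(3M-5,\ M^2-2M-1\right).
\label{count}
\end{equation}
The first entry comes from Riemann surfaces of genus $M-1$. The second, which is larger for $M\ge5$, comes from ``bordered'' families that we write in closed form in Sect.~\ref{higher}. Real symmetric bordered families have $2N+M(M-1)/2-3$ parameters, so the count of Refs.~\onlinecite{OY,YS} fails whenever $5\le M\le N-2$.

Related ideas have appeared outside IMT. Vinnikov\cite{vinnikov} classified single Hermitian pencils with a given smooth spectral curve. Shamovich and Vinnikov\cite{SV} obtained definite determinantal representations of hyperbolic space curves, and hence commuting pencils, from flat line bundles on the normalization. Such representations are equivalent to positive Ulrich sheaves\cite{KS,HK}. Commuting isometries have been compared with flat bundles up to finite codimension\cite{AKM,timko}, which parallels part (b) of our Theorem~\ref{thm2}. Korotkin\cite{korotkin} solved Riemann--Hilbert problems with quasi-permutation monodromy in theta functions. Thus the link between commuting pencils and bundles on curves is not ours. What we add is a construction that includes all singular and degenerate families in the three symmetry classes, its control by the type, the ensembles, and \eref{count}.

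\section{Rotationally invariant construction of type-$M$ integrable matrices}
\label{construction}

We write quaternion matrices as $2N\times2N$ complex ones. Let $J=\id$ for $\beta=1$, and let $J$ be the standard symplectic matrix for $\beta=4$. A Hermitian $H$ is in class $\beta$ if $HJ=JH^T$. We call a unitary $U$ a \textit{rotation} if $UJU^T=J$. For $\beta=2$ all conditions that involve $J$ are dropped. Let $\Delta$ be the closed upper half of the $u$-plane, including $u=\infty$.

\subsection{From monodromy data to matrices}

We construct the matrix $\Psi(u)$ of common eigenvectors from its singularities in $\Delta$. The \textit{data} are as follows.
\begin{enumerate}
\item[(i)] A partition of the $N$ coordinates into $d$ blocks, called \textit{sheets}.
\item[(ii)] Distinct points $z_1,\dots,z_q$ with $\Im z_e>0$, joined to $\infty$ by nonintersecting paths, and rotations $G_e$ that permute the blocks.
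\item[(iii)] Germs $\Phi_e=R_e(u)(u-z_e)^{L_e}$, where $e^{2\pi iL_e}=G_e$, the matrix $R_e$ is meromorphic at $z_e$ with $\det R_e\not\equiv0$, and $\Phi_eJ\Phi_e^T$ is holomorphic and invertible at $z_e$.
\end{enumerate}
No relation links the data at different points. We seek a multivalued $\Psi$, holomorphic and invertible on $\Delta\setminus\{z_e\}$, such that
\begin{equation}
\begin{split}
&\Psi\to\Psi G_e\text{ on going around }z_e,\\
&\Psi\Phi_e^{-1}\text{ is holomorphic and invertible at }z_e,\\
&\Psi(u)\text{ is a rotation for real }u.
\end{split}
\label{RH}
\end{equation}

The permutations of the sheets define a $d$-fold branched cover $u:\Sigma\to\Delta$, possibly disconnected. Gluing $\Sigma$ to its mirror image gives a compact Riemann surface $X$ with a reflection $x\mapsto\bar x$. Let $D$ be the set of $d$ points over $u=\infty$. A meromorphic function $h$ on $X$ is \textit{real} if it equals $h^*(x)=\overline{h(\bar x)}$. Let $\hat h(u)$ be the diagonal matrix that acts on each block as the value of $h$ on that sheet, and put
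\begin{equation}
H_h(u)=\Psi(u)\,\hat h(u)\,\Psi(u)^{-1}.
\label{Hh}
\end{equation}

Let $\cA$ be the ring of functions $h$ with no poles outside $D$ such that both $h$ and $h^*$ satisfy the conditions
\begin{equation}
\Phi_e\,\hat h\,\Phi_e^{-1}\text{ is holomorphic at }z_e,\quad e=1,\dots,q.
\label{local}
\end{equation}
These are finitely many linear conditions on Taylor coefficients of $h$. Therefore $\cA$ is the ring of regular functions on $C\setminus D$, where $C$ is a projective curve with normalization $X$ that can be singular only over $z_e$ and $\bar z_e$. We call $h$ \textit{admissible} if it is real, lies in $\cA$, and has at most simple poles.

\begin{theorem}
\label{thm1}
Let $\beta=1$, $2$ or $4$.

(a) For any data, \eref{RH} has a solution, unique up to $\Psi\to U\Psi$ with a constant rotation $U$. The matrices $H_h$ with admissible $h$ form a commuting space.

(b) Every commuting space is contained in one of these spaces, for data whose sheets it separates at generic $u$. In particular, every integrable family is equal to one of them.

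(c) If $d=N$, the admissible functions separate the sheets at generic $u$, and $C$ is connected, then the space in (a) is an integrable family.
\end{theorem}

The only freedom left by the data is thus a change of basis. We prove (a) and (c) here and (b) in the next subsection.

Consider row vectors $f(u)$ with monodromy $G_e$ for which $f\Phi_e^{-1}$ is holomorphic at $z_e$. They are the sections of a holomorphic vector bundle on a disc slightly larger than $\Delta$. Such a bundle is trivial, and a frame gives a matrix $\Psi_0$ that satisfies the first two lines of \eref{RH}. On the circle $\partial\Delta$ the matrix $\Psi_0\Psi_0^\dagger$ is single-valued, real analytic and positive definite. Any such matrix factors\cite{GK} as $FF^\dagger$ with $F$ holomorphic and invertible on $\Delta$. Then $\Psi=F^{-1}\Psi_0$ is unitary on $\partial\Delta$.

A single-valued matrix that is holomorphic and invertible on $\Delta$ and unitary on $\partial\Delta$ extends to the sphere by reflection, so it is constant. Applied to the ratio of two solutions, this gives uniqueness. For $\beta=1,4$ it also shows that $\Psi J\Psi^T$ is a constant unitary matrix, symmetric or antisymmetric along with $J$. Such a matrix equals $UJU^T$ for a unitary $U$, and $U^{-1}\Psi$ solves \eref{RH}.

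For any meromorphic $h$, the matrix $H_h$ is single-valued and has at most poles in $\Delta$. On the real axis $H_h^\dagger=H_{h^*}$, so $H_h$ extends by reflection to a rational function of $u$. It is a polynomial exactly when $h\in\cA$, and its degree is then the largest order of a pole of $h$. Hence $H_h$ is self-adjoint and linear in $u$ exactly when $h$ is admissible. These matrices commute by \eref{Hh}, which proves (a). To read them off, expand $\Psi=(\id-S/u+\dots)U$ and $U\hat hU^{-1}=uV+W+\dots$ at infinity. This gives the familiar form\cite{OY,YSS}
\begin{equation}
H_h(u)=W+[V,S]+uV,\qquad [V,W]=0 .
\label{S}
\end{equation}

For (c), let a self-adjoint $H=T+uV$ commute with the whole space. For real $u$ the matrix $\Psi^{-1}H\Psi$ is block diagonal. Its blocks are self-adjoint and $1\times1$ over $\K$, so they are real numbers. By analytic continuation $H=H_h$ with $h$ admissible. If $H$ is independent of $u$, then $h$ is regular on the connected curve $C$ and is therefore constant.

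\subsection{Completeness}
\label{complete}

Let $\cL$ be a commuting space. Choose a member $H$ whose eigenvalues distinguish the joint eigenspaces at generic $u$. Let $X$ be the Riemann surface of these eigenvalues, with one sheet for each distinct eigenvalue. By Rellich's theorem\cite{kato}, the eigenvalues and eigenprojectors of a Hermitian pencil are analytic at every real $u$, and the same holds for $H/u$ at infinity. Hence $X$ is unbranched over $\partial\Delta$ and is the double of $\Sigma=u^{-1}(\Delta)$. The eigenspaces form a holomorphic subbundle $\cE$ of the trivial bundle on $X$. Each member of $\cL$ acts on $\cE$ as a real meromorphic function.

We use Donaldson's theorem\cite{donaldson}: on a compact Riemann surface whose components all have nonempty boundary, a smooth Hermitian metric given on a holomorphic vector bundle along the boundary extends uniquely to a flat metric. Parallel frames of a flat metric are holomorphic and have unitary monodromy.

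For $\beta=2$, apply this to $\cE$ on $\Sigma$, with the standard metric on $\partial\Sigma$. Take parallel orthonormal frames on the $d$ sheets as the columns of $\Psi$. For real $u$ different eigenspaces are orthogonal, so $\Psi$ is unitary, and it continues across $\partial\Delta$ by reflection. It is holomorphic and invertible outside finitely many points $z_e$. At each of them it has a unitary monodromy $G_e$ that permutes the blocks, and it grows at most like a power. Its germ at $z_e$ is therefore of the form (iii), and we take it as $\Phi_e$.

For $\beta=1,4$ we must also respect the bilinear form $v^TJ^{-1}w$. Since $HJ=JH^T$, eigenspaces on different sheets are orthogonal for this form, so it is nondegenerate on $\cE$ outside finitely many interior points of $\Sigma$. Let $t$ be a coordinate at such a point. Over the field of meromorphic germs, an antisymmetric form has a symplectic basis, and a symmetric form has an orthogonal basis with squares $1$ or $t$. Multiplying the vectors with square $t$ by $t^{-1/2}$, we get a frame in which the form is standard.

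Because $\Sigma$ has a boundary, it has a double cover branched at these points. Pull $\cE$ back to this cover and modify it by declaring the new frames to be holomorphic frames. The form now identifies the bundle with its dual everywhere. On the boundary this identification is an isometry, since the eigenspaces are invariant under $v\mapsto J\bar v$. By the uniqueness in Donaldson's theorem, the flat metric is invariant under the deck transformation, and the identification is an isometry everywhere. A holomorphic isometry is parallel, so the form is parallel. If we start with a rotation $\Psi(\infty)$, we thus have $\Psi J\Psi^T=J$ for all $u$, and the $G_e$ and $\Phi_e$ satisfy (ii) and (iii).

In all three cases every member of $\cL$ has the form \eref{Hh}. It is self-adjoint and linear in $u$, so its $h$ is admissible. This proves (b).

\section{Genus bounds and rank-one dressings}
\label{genus}

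From now on we describe an integrable family by data whose sheets it separates. Then $X$ and $C$ depend only on the family. Let $X_1,\dots,X_c$ be the components of $X$. Suppose $X_j$ has genus $g_j$ and consists of $d_j$ sheets, each a block of size $r_j$. Put
\begin{equation}
\mu=d-n,\qquad\text{so that}\quad M=\mu+\sum_j(r_j-1)d_j .
\label{mu}
\end{equation}
Thus $\mu\le M$, with equality when no level is degenerate for all members at all $u$. The curve $C$ is connected, since a locally constant function on it gives a $u$-independent member. Let $g$ be its arithmetic genus.

For $\beta=2$ we can replace the germs $\Phi_e$ by an algebraic operation, the dressing of Zakharov and Shabat\cite{ZS}. Let $\ket\psi$ be a unit common eigenvector of a commuting space at a nonreal point $u=z$. Set $\Pi=\ket\psi\bra\psi$ and $\cB=\id-\Pi+\frac{u-z}{u-\bar z}\Pi$. The matrix $\cB H\cB^{-1}$ has no pole at $z$, because $(\id-\Pi)H(z)\Pi=0$. It is Hermitian for real $u$, so it has no pole at $\bar z$ either. Expanding at infinity, we find
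\begin{equation}
\cB H\cB^{-1}=T+2i\,\Im z\,[V,\Pi]+uV .
\label{dress}
\end{equation}
This \textit{dressing} adds a term of rank one to $S$ in \eref{S}. Its inverse is the dressing at $\bar z$ with the same $\ket\psi$.

\begin{theorem}
\label{thm2}
Consider a type-$M$ family of any size $N$.

(a) For $\beta=1,2,4$ we have $c\le\mu$ and
\begin{equation}
\mu-1\le g\le\mu(\mu-1)/2 .
\label{gbound}
\end{equation}

(b) For $\beta=2$ the family is obtained by at most $M^3/2$ dressings from a subspace of a direct sum of $c$ commuting spaces with smooth connected curves. Each summand is determined, up to a rotation, by its cover of $\Delta$ and a flat unitary bundle on this cover.
\end{theorem}

For $\mu=M$, the first inequality in \eref{gbound} is the conjecture $g\ge M-1$ of Ref.~\onlinecite{OY}, with the genus understood as that of $C$. It follows from the Riemann--Roch theorem on $C$, since $n+2=h^0(D)\ge d+1-g$.

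For the second inequality we use Castelnuovo's method. At a generic real $u_0$ the joint eigenvalues of $n$ nontrivial members are $d$ distinct points of $\mathbb R^n$. They lie in no hyperplane, for otherwise a nontrivial member would be $(u-u_0)V$, and $V$ would be a $u$-independent symmetry. Polynomials of degree at most $k$ restrict to these points as a space of dimension $n+1$ for $k=1$. This dimension grows strictly with $k$ until it reaches $d$. Evaluation at $u=u_0$ gives exact sequences $0\to\cO((k-1)D)\to\cO(kD)\to\Cx^d\to0$, and hence
\begin{equation}
h^1((k-1)D)-h^1(kD)\le\max(d-n-k,\,0).
\end{equation}
Summing over $k\ge1$, we get $g\le\mu(\mu-1)/2$.

Next, let $n_j+2$ be the dimension of the restriction of $\cL$ to $X_j$, and let $\mu_j=d_j-n_j$. Since $n_j+2\le d_j+1$, we have $\mu_j\ge1$. Starting from any component, order them so that each meets an earlier one in $C$. Put $m_1=\mu_1$. For $k\ge2$, restrict to $X_k$ the members that vanish on $X_1,\dots,X_{k-1}$, and call the dimension of this space $d_k-m_k$. Its elements vanish at a point of $X_k$ with nonreal $u$. These are two independent real conditions, as the functions $1$ and $u$ show, so $d_k-m_k\le n_k$. Therefore
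\begin{equation}
1\le\mu_j\le m_j\le d_j,\qquad\sum_jm_j=\mu ,
\label{m}
\end{equation}
which completes (a).

For (b), let $\tilde\cA$ be the ring of all functions on $X$ with no poles outside $D$. It acts on rational column vectors by \eref{Hh}. The polynomial vectors form an $\cA$-module $\cF$. Let $\ell$ be the dimension of the part of $\tilde\cA\cF/\cF$ supported in $\Im u>0$. If $\ell>0$, this part has a simple $\cA$-submodule. It is spanned by a vector $\ket\psi/(u-z)$, where $\ket\psi$ is a common eigenvector at $z$. In the upper half plane, $\cB^{-1}\cF$ is $\cF$ with this vector added. The dressing \eref{dress} therefore lowers $\ell$ by one. When $\ell=0$, no $H_h$ with $h\in\tilde\cA$ has a pole in the upper half plane, nor by reflection in the lower one. Then $C=X$, and the locally constant functions split the space into $c$ summands.

To bound $\ell$, let $r=\max r_j\le M$. Near the singular points of $C$, any $r$ generic elements of $\cF$ generate $\tilde\cA\cF$ over $\tilde\cA$. Thus $(\tilde\cA/\cA)^r$ maps onto $\tilde\cA\cF/\cF$. By (a),
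\begin{equation}
\dim\tilde\cA/\cA=g-\sum_jg_j+c-1\le M^2 .
\end{equation}
Half of this dimension lies over the upper half plane, so $\ell\le M^3/2$.

Finally, let $C=X$. Restricting polynomial row vectors to the eigenspaces gives an injective $\tilde\cA$-linear map to sections of the dual bundle $\cE^*$. Its image spans every fiber, so it is an isomorphism. In other words, over a neighborhood of any finite $u$,
\begin{equation}
\parbox{0.8\columnwidth}{the coordinate row vectors form a basis, over functions of $u$, of all holomorphic sections of $\cE^*$.}
\label{basis}
\end{equation}
For $\beta=2$ the rows of $\Psi$ in Sect.~\ref{complete} are these sections written in parallel frames. The cover and the flat bundle $\cE$ therefore fix each $\Phi_e$ up to an invertible holomorphic left factor, which does not affect \eref{RH}. This proves (b).

At $M=1$ the theorem gives $d=N$ and $C=X=\mathbb P^1$. The surface $\Sigma$ is a disc, so the flat bundle is trivial and the family is fixed by the function $u$. This function maps a half plane to a half plane, so in a suitable coordinate $u=\sum_k|\gamma_k|^2/(\lambda-\varepsilon_k)$. This is the eigenvalue equation of $\ket\gamma\bra\gamma+uE$, and we recover the type-1 result of Ref.~\onlinecite{YSS}.

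\section{Probability density function of type-$M$ integrable ensembles}
\label{pdf}

To define an ensemble we need data whose type is known in advance. Let $1\le M\le N-1$ and $q=N+M-2$. Take a connected graph on the vertices $1,\dots,N$ with $q$ labeled edges. Multiple edges are allowed, but each edge joins two different vertices. The graph has $M-1$ independent cycles. To the edge $e$ between $k$ and $l$ attach a point $z_e$ and a number $\omega_e\in\K$ with $|\omega_e|=1$. The points are distinct and lie in the upper half plane. The \textit{graph data} are $d=N$ and
\begin{equation}
\begin{split}
K_e&=\omega_e\ket k\bra l-\omega_e^*\ket l\bra k,\\
G_e&=e^{\pi K_e/2},\qquad\Phi_e=(u-z_e)^{K_e/4i}.
\end{split}
\label{graph}
\end{equation}
For $\beta=1,4$ we have $K_eJ+JK_e^T=0$, so $\Phi_eJ\Phi_e^T=J$ as required. We call a cover \textit{simple} if over each branch point exactly two sheets merge.

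\begin{theorem}
\label{thm3}
Let $\beta=1$, $2$ or $4$.

(a) Graph data always give an integrable family of type at most $M$. The type is exactly $M$ unless $(z_1,\dots,z_q)$ lies in a set of measure zero.

(b) Every family with $d=N$ whose curve $C$ is smooth of genus $M-1$ and is a simple cover of the $u$-sphere comes from graph data.

(c) For $\beta=1,2$, the type-$M$ families in (a) depend, up to rotations, on $2N+2M-4+(\beta-1)(M-1)$ real parameters.
\end{theorem}

The surface $X$ is connected and has $2q$ simple branch points, so its genus is $M-1$. On the two sheets that merge at $z_e$, any holomorphic $h$ has the form $\hat h=h_0(u)+h_1(u)\sqrt{u-z_e}\,Z$, where $Z=\ket k\bra k-\ket l\bra l$. Since $Z$ anticommutes with $K_e$,
\begin{equation}
\Phi_e\hat h\Phi_e^{-1}=h_0+h_1(u-z_e)^{1/2+K_e/2i}Z .
\end{equation}
The exponent has eigenvalues $0$ and $1$. Hence \eref{local} always holds and $C=X$. By Riemann--Roch, $n\ge N-M\ge1$. The transpositions along the edges generate the symmetric group, which is primitive. Any $h$ that is not a function of $u$ therefore separates the sheets, and Theorem~\ref{thm1}(c) shows that we have a family.

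Now let all $2q$ branch points vary independently in $\Cx$. They are local coordinates on the space of simple covers, and the condition $h^0(D)\ge N-M+3$ defines an analytic subset. If it contained an open set, the pairs (cover, $h$) would give a family of plane curves $(u,h)(X)$ of dimension at least $2q+N-M+3=3N+M-1$. This contradicts Zariski's theorem\cite{zariski}, which states that irreducible plane curves of degree $N$ and geometric genus $g$ form a set of dimension at most $3N+g-1$. The subset is thus proper. Its intersection with the real locus $(z_e,\bar z_e)$ has measure zero, which proves (a).

For (b), let $t=\sqrt{u-z_e}$ at a branch point. By (\ref{basis}), which holds for every $\beta$, holomorphic frames of $\cE$ on all sheets form a matrix that is invertible except at the branch points. There its determinant vanishes as $t$, or as $t^2$ for $\beta=4$. For $\beta=1,4$ the bilinear form vanishes where two sheets merge, because these sheets are orthogonal. The Gram determinant then shows that this zero is simple and that there are no others. So the frames of Sect.~\ref{complete} are $t^{-1/2}$ times holomorphic frames on the merging sheets, and are holomorphic frames elsewhere. For $\beta=2$ we obtain the same behavior by multiplying the frames by $e^{(\phi+i\tilde\phi)/2}$. Here $\phi$ is the sum of the Green functions of $\Sigma$ with poles at the ramification points, and $\tilde\phi$ is its harmonic conjugate.

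It follows that $G_e$ exchanges two sheets, squares to $-\id$ on them, and is the identity on the rest. It therefore has the form \eref{graph}. With $\Phi_e$ from \eref{graph}, the matrix $\Psi\Phi_e^{-1}$ is single-valued and $O(|u-z_e|^{-1/2})$, and its determinant stays away from zero. So it is holomorphic and invertible, which proves (b).

For (c), note that a family determines its branch points and its cover. If two solutions $\Psi$ give the same family, their columns are proportional after relabeling. The logarithm of the modulus of the ratio is a bounded harmonic function on $\Sigma$ that vanishes on $\partial\Sigma$, so it is zero. The two solutions thus differ by a constant phase at each vertex. What remains are the $q$ complex numbers $z_e$ and $M-1$ fluxes through the cycles, which are signs for $\beta=1$ and angles for $\beta=2$. The construction is continuous in these parameters where the type is $M$, and (c) follows.

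We now define the type-$M$ ensemble. Draw the graph and the $\omega_e$ uniformly, and draw $\Psi(\infty)$ from the Haar measure on rotations. Then draw the points $z_e$ and a member $T+uV$ of the resulting family with density
\begin{equation}
P\propto e^{-\Tr T^2-\Tr V^2}\prod_{e=1}^{q}\frac{(\Im z_e)^{\beta-1}}{(1+|z_e|^2)^{\beta+1}} ,
\label{P}
\end{equation}
relative to $\prod d^2z_e$ and the Euclidean volume on $\cL$. The weight for $z_e$ is a choice. We took the law of the exceptional point of a Gaussian $2\times2$ pencil, cf.\ Ref.~\onlinecite{GSZ}. A change of the paths in (ii) acts by moves $(G,G')\to(G',G'^{-1}GG')$, which preserve the uniform measure, so the paths do not matter. The ensemble is rotationally invariant, and by Theorem~\ref{thm3} its matrices belong to type-$M$ families with probability one. We compare it with the ansatz in Appendix~\ref{appA}.

\section{Larger sets of families for higher types}
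\label{higher}

For $\beta=1$, Theorem~\ref{thm3}(c) reproduces the count of Refs.~\onlinecite{OY,YS}. But \eref{gbound} leaves room for a genus of order $M^2$, and we now show that this occurs for every $N\ge M+2$.

\subsection{Rotationally invariant construction of bordered families}

Let $\beta=1$ or $2$, $n\ge2$ and $M\ge3$. Choose a nondegenerate self-adjoint $n\times n$ matrix $E$ and a unit vector $\ket\gamma$ that is not orthogonal to any of its eigenvectors. Choose also two self-adjoint matrices $A$, $B$ and a vector $\ket\xi$ of size $M-1$, a point $z$ with $\Im z>0$, and a number $-1<\tau<1$, with $\tau=0$ for $\beta=1$. Put $s=(u-\Re z)/\Im z$, $\rho=\sqrt{1-\tau^2}$ and $\Pi_\gamma=\ket\gamma\bra\gamma$.

For each self-adjoint $V$ with $[V,E]=0$ and $\bra\gamma V\ket\gamma=0$, define $T_V$ by
\begin{equation}
\begin{split}
&W_E+[E,S]=\Pi_\gamma+E\Pi_\gamma E,\\
&T_V=W_V+[V,S],\qquad T_V\ket\gamma=0,
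\end{split}
\label{TV}
\end{equation}
where $W_E$ and $W_V$ commute with $E$. This is a trigonometric Gaudin version of the type-1 equations of Ref.~\onlinecite{YSS}. Introduce a matrix and a vector of size $n+1$,
\begin{equation}
\begin{split}
Q_V&=\begin{pmatrix}T_V+i\tau[V,\Pi_\gamma]+sV&\rho V\ket\gamma\\ \rho\bra\gamma V&0\end{pmatrix},\\
\ket v&=\begin{pmatrix}\rho\ket\gamma\\-s-i\tau\end{pmatrix}.
\end{split}
\end{equation}
The \textit{bordered} space is spanned by $\id$, $u\id$ and the $N\times N$ matrices
\begin{equation}
H(u)=\begin{pmatrix}Q_V&\kappa\ket v\bra\xi\\ \kappa\ket\xi\bra v&\kappa(A+sB)\end{pmatrix},\qquad\kappa\in\mathbb R .
\label{bordered}
\end{equation}

\begin{theorem}
\label{thm4}
Let $\beta=1$ or $2$ and $3\le M\le N-2$. The matrices \eref{bordered} commute. For generic $A$, $B$ and $\ket\xi$ they define an integrable family of type $M$. Up to rotations, these families depend on $2N+M(M-1)/2-3$ real parameters for $\beta=1$ and on $2N+M^2-2M-1$ for $\beta=2$.
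\end{theorem}

Let $\tan\theta_k$ and $V_k$ be the eigenvalues of $E$ and $V$. In their eigenbasis $S_{kl}=\gamma_k\gamma_l^*\cot(\theta_k-\theta_l)$ for $k\ne l$. Put $f_k=\cot(\theta-\theta_k)$ and
\begin{equation}
s=\sum_k|\gamma_k|^2f_k,\qquad\eta_V=\sum_k|\gamma_k|^2V_kf_k .
\label{trig}
\end{equation}
The identity $(f_k-f_l)\cot(\theta_k-\theta_l)=1+f_kf_l$ shows that $T_V$ maps the vector with components $\gamma_kf_k$ to the vector with components $\gamma_k(\eta_Vf_k-V_k-sV_kf_k)$. Direct substitution now gives
\begin{equation}
Q_V\ket v=0,\qquad Q_V\ket\theta=\eta_V\ket\theta,\qquad\langle v\ket\theta=0,
\end{equation}
where $\ket\theta$ has the components $\gamma_k(f_k-i\tau)$ followed by $\rho$. For real $s$, the first equation in (\ref{trig}) has $n$ real roots $\theta$ modulo $\pi$. The values of $s$ and of all $\eta_V$ determine the $f_k$, so different roots have different joint eigenvalues. The vectors $\ket\theta$ and $\ket v$ are thus a common eigenbasis of the $Q_V$. Let $H_0$ be the matrix \eref{bordered} with $V=0$ and $\kappa=1$. Its products with $Q_V\oplus0$ vanish in both orders, so all the matrices commute.

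The vectors $\ket\theta$ are annihilated by $H_0$ and form a rational component $X_2$ with $n$ sheets. The other $M$ eigenvalues $\eta$ of $H_0$ form the plane curve $X_1$,
\begin{equation}
\eta\det\Omega=(1+s^2)\bra\xi\,\mathrm{adj}\,\Omega\,\ket\xi,\qquad\Omega=\eta-A-sB .
\label{plane}
\end{equation}
We claim that $X_1$ is generically smooth. It suffices to check this for generic diagonal $A$ and $B$, when the entries of $\Omega$ are linear forms $\Omega_i$. \eref{plane} then runs through a Zariski dense part of the linear system spanned by $\eta\prod_j\Omega_j$ and the polynomials $(1+s^2)\prod_{j\ne i}\Omega_j$. The base points are of two kinds. At a point $\Omega_i=\Omega_j=0$, one of the latter curves is smooth. At a point where $1+s^2=0$, the former curve is smooth. Bertini's theorem gives the claim.

Apply Theorem~\ref{thm1}(b) to our commuting space. We have $d=N$. The curve $C$ is connected, because the span of the vectors $\ket\theta$ depends on $u$. On the smooth plane curve $X_1$, admissible functions lie in the span of $1$, $u$ and $\eta$. Those that vanish on $X_1$ also vanish at two conjugate points of $X_2$, so they form a space of dimension at most $n-1$. There are thus at most $n+2$ independent admissible functions, and we have found them all. By Theorem~\ref{thm1}(c) they form a family of type $M$.

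It remains to recover the parameters from the family. The components $X_1$ and $X_2$ differ in genus. The members that vanish on $X_1$ are the $Q_V\oplus0$. Their common constant kernel is the last block. The ranges of their $u$-derivatives span the first $n$ coordinates, and the joint eigenvectors of these derivatives are the coordinate axes. Their remaining null vector is $\ket v$, up to a constant. It determines $z$ through $\langle v\ket v=1+s^2$, and then $\tau$ and $|\gamma_k|$. The off-diagonal elements of $Q_V$ give $\theta_k-\theta_l$. Together these are $2n+\beta-1$ parameters.

The members that vanish on $X_2$ are the multiples of $H_0$. They give $(A,B,\ket\xi)$ up to a common factor and a rotation. Taking $B$ diagonal and $\xi_i>0$, we find $3M-4+\beta(M-1)(M-2)/2$ further parameters. The sum is the number stated in Theorem~\ref{thm4}.

\subsection{Number of parameters}

Type-$M$ families form a semialgebraic set, so the number of parameters has a precise meaning: it is the dimension of this set modulo rotations.

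\begin{theorem}
\label{thm5}
For $\beta=2$, $N\ge M+2$ and $(N,M)\ne(6,4)$, this dimension is given by \eref{count}.
\end{theorem}

Theorems~\ref{thm3} and \ref{thm4} give the lower bound. The upper bound has to cover arbitrary singularities of $C$ and arbitrary permanent degeneracies. We prove it in Appendix~\ref{appB}.

\section{Discussion}

Equations (\ref{RH})--(\ref{local}) produce all integrable families in the three symmetry classes without reference to a basis. Two choices of data give a prescribed type with free parameters. Graph families, \eref{graph}, are fixed by their exceptional points, a graph and its fluxes. Bordered families, \eref{bordered}, are fixed by matrices and vectors, as in the type-1 construction. In the range of Theorem~\ref{thm5}, the former attain the largest possible dimension for $M\le4$ and the latter for $M\ge4$.

Bordered families contain a generic pencil $A+sB$ of size $M-1$ as a block. The level statistics of a ``typical'' type-$M$ matrix may therefore depend on which of the two kinds one regards as typical. It would be interesting to repeat the study of Ref.~\onlinecite{SSY} for both.

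Several questions remain. For $\beta=1$ we proved only that the dimension is at least $2N+\max(2M-4,\,M(M-1)/2-3)$, and we did not count parameters for $\beta=4$. We did not show that our families are the only ones of maximal dimension. Finally, data with $d<N$ are needed for completeness, but the commuting space they produce is not always a family. For such data, maximality and the absence of symmetries must be checked separately.

\appendix

\section{The real ansatz is incomplete for $M\ge3$}
\label{appA}

We use the exact solution of ansatz type-$M$ matrices\cite{OY}, in the form of Eqs.~(17)--(19) of Ref.~\onlinecite{YS}. It expresses $u$ and the eigenvalues as rational functions on the curve
\begin{equation}
\Gamma^2=1+\sum_{j=1}^M\frac{P_j}{\lambda_j-\sigma}.
\label{hyper}
\end{equation}
When the ansatz parameters are real, so are $P_j$, $\lambda_j$ and the coefficients of these functions.

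Suppose that a graph family of type $M\ge3$ is such an ansatz family. Then a component of the curve \eref{hyper}, of genus at most $M-1$, maps onto $X$, which has genus $M-1\ge2$. By the Riemann--Hurwitz formula the map is an isomorphism. So $X$ is hyperelliptic, and the $M$ real numbers $\lambda_j$ are among its hyperelliptic branch points.

Hyperelliptic curves of genus $M-1$ have $2M-3$ moduli. The choice of $D$ adds $N$ parameters, and the choice of $u$ adds $N-M+2$. The total $2N+M-1$ is less than $2q$ for $M\ge4$. As in the proof of Theorem~\ref{thm3}(a), the ansatz then has probability zero.

For $M=3$ at least three of the six hyperelliptic branch points are real, hence at least four are. The real points of $X$ then form at least two circles. These circles are the components of $\partial\Sigma$, and they correspond to the cycles of the product of the $q$ transpositions. But the product $(12)(12)(12)(23)\cdots(N-1\,N)$ has $q=N+1$ factors and is a single cycle. For every $N\ge4$ the corresponding type-3 families have positive probability, depend on $2N+2$ parameters, and lie outside the real ansatz.

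\section{Upper bound on the number of Hermitian type-$M$ families}
\label{appB}

Let $\beta=2$ and $n\ge2$. We keep the notation of Sect.~\ref{genus}. We first reduce the count to one for sheaves on plane curves, then bound the invariants of these curves by the type, and finally optimize. Plane curves similarly dominate the Chow variety of curves of large degree\cite{EH}.

\subsection{Reduction to plane curves}

The space $\cL$ maps $C$ birationally onto a curve $Y\subset\mathbb P^{n+1}$. Its component $Y_j$ has degree $d_j$ and spans a $\mathbb P^{n_j+1}$. The module $\cF$ extends to a torsion-free sheaf on $C$, of rank $r_j$ on the $j$th component, whose direct image under $u$ is trivial. Its endomorphisms are constant matrices that commute with $\cL$, so they are scalars.

Project $Y$ to $\mathbb P^2$ by three generic complex members of $\cL$. Replace the germ of $C$ at each of its singular points by the image of that germ, and leave $C$ unchanged elsewhere. This gives a curve $C'$ with planar singularities, and $\cF$ is a sheaf on $C'$. A given plane curve allows only finitely many $C'$, since $C'$ is fixed by a grouping of its branches. Let $p_j$ be the arithmetic genus of the component $C'_j$. Let $I_{jk}$ be the sum of the local intersection numbers of $C'_j$ and $C'_k$.

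Divide the families into finitely many semialgebraic sets on which all these integers are constant, and let $\delta$ be the dimension of one set modulo rotations. Its Zariski closure among complex commuting spaces has complex dimension $\delta$ modulo similarity, so we may count complex parameters. The projection adds $3(n+2)-1$ of them. The projected sheaf determines $C$, whose functions are those that preserve the sheaf, together with $\cO(D)$. The family is then fixed by the two sections $1$ and $u$ of $\cO(D)$ up to a common factor, which is $2(n+2)-1$ parameters. So $\delta+n+2$ is at most the number of parameters in the pairs $(C',\cF)$ together with the map to $\mathbb P^2$.

By Zariski's theorem the plane curves contribute at most $\sum_j(3d_j+g_j-1)$. We claim that the sheaves contribute at most
\begin{equation}
1+\sum_jr_j^2(p_j-1)+\sum_{j<k}r_jr_kI_{jk}.
\label{sheaves}
\end{equation}
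Since the automorphisms of $\cF$ are scalars, it suffices to bound the dimension of the stack of sheaves by the two sums.

First take one component, of arithmetic genus $p$, and a bounded family of torsion-free sheaves of rank $r$ (cf.\ Ref.~\onlinecite{rego}). For a line bundle $\Lambda$ of large degree, each sheaf embeds in $\Lambda^{\oplus r}$ with a quotient of some length $\ell$. By Serre duality and Riemann--Roch the embeddings form a space of dimension $r\ell-r^2(p-1)$. On a smooth surface, the quotients of length $\ell$ of a rank $r$ bundle that are supported at a given point form a variety of dimension $r\ell-1$\cite{EL}. On a locally planar curve all quotients of length $\ell$ thus have at most $r\ell$ parameters. The stack therefore has dimension at most $r^2(p-1)$.

In general $\cF$ is an iterated extension of torsion-free sheaves $\cF_j$ on the components. This adds at most $\sum_{j<k}\dim\mathrm{Ext}^1(\cF_k,\cF_j)$ parameters. Each of these groups is a sum of local terms, and each term injects into the corresponding group over $\Cx[[x,y]]$. Over this ring $\cF_k$ is the cokernel of a square matrix whose determinant is the $r_k$th power of the equation of $C'_k$. The local $\mathrm{Ext}^1$ is the cokernel of the transposed matrix acting on copies of $\cF_j$. Its length is $r_jr_k$ times the local intersection number. This proves \eref{sheaves}.

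Collecting terms and using $N=\sum r_jd_j$, we obtain $\delta\le2N+M-1+\Xi$, where
\begin{equation}
\begin{split}
\Xi&=\sum_j\Xi_j+\sum_{j<k}r_jr_kI_{jk},\\
\Xi_j&=g_j-1+r_j^2(p_j-1)-3(r_j-1)d_j .
\end{split}
\end{equation}
We must show that
\begin{equation}
\Xi\le\max\left(2M-4,\ M(M-3)\right).
\label{goal}
\end{equation}

\subsection{Bounds on genera and intersection numbers}

Local intersection numbers and delta invariants are upper semicontinuous in the projection. We may therefore bound them by any special projection that is defined at the singular points concerned.

A general chord of a nonplanar irreducible curve meets neither that curve a third time nor any other given curve, for otherwise any two of its tangents would be coplanar. So projection from a general point of a nonplanar $Y_j$ is birational on $Y_j$ and keeps it distinct from $Y_k$. It lowers both the degree of $Y_j$ and the dimension of its span by one. Repeating this, we map any $Y_j$ other than a line to a plane curve of degree $\mu_j+1$. The genus formula and B\'ezout's theorem give
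\begin{equation}
g_j\le p_j\le\mu_j(\mu_j-1)/2,\qquad I_{jk}\le(\mu_j+1)d_k .
\label{b1}
\end{equation}
Both bounds also hold for a line.

Let $\nu_j$ be the largest multiplicity of $Y_j$ at a point with nonreal $u$. The hyperplanes through such a point and its conjugate cut out on $X_j$ a space of $n_j$ sections with at least $2\nu_j$ base points. A space of $e\ge1$ sections of degree $d_j$ has at most $d_j-e+1$ base points. Hence
\begin{equation}
\nu_j\le(\mu_j+1)/2 ,
\label{b2}
\end{equation}
which again holds for a line as well.

Suppose that $m_k<d_k$. The linear forms that vanish on $Y_1,\dots,Y_{k-1}$ cut out on $X_k$ a space of $d_k-m_k$ sections, with at most $m_k+1$ base points. Let $f$ be a generic such form. At each common point of $C'_j$ and $C'_k$, project by $f$ and one generic affine coordinate. The local intersection number is at most $\nu_j$ times the order of $f$ on the branches of $X_k$. Thus
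\begin{equation}
I_{jk}\le\nu_j(m_k+1)\qquad\text{if }j<k\text{ and }m_k<d_k .
\label{b3}
\end{equation}

Finally, let $Y_j$ be nonplanar, of arithmetic genus $\pi_j$. Castelnuovo's bound for integral curves\cite{harris} reads
\begin{equation}
\pi_j\le\sum_{k\ge0}\max(\mu_j-1-kn_j,\,0)\le\lfloor\mu_j^2/4\rfloor .
\label{castel}
\end{equation}
We claim that
\begin{equation}
g_j+p_j\le\max\left(2\pi_j,\ (\mu_j-1)(\mu_j-2)\right).
\label{b4}
\end{equation}
If all singularities of $Y_j$ with nonreal $u$ are planar, a generic projection preserves them, and $p_j\le\pi_j$. Otherwise there are two conjugate nonplanar singularities. Each has delta invariant at least two, so $g_j\le\pi_j-4$. By Eqs.~(\ref{b1}) and (\ref{castel}), $g_j+p_j$ is then at most $(\mu_j-1)(\mu_j-2)-\lfloor(\mu_j-5)^2/4\rfloor$.

\subsection{Optimization}

Put $w_j=m_j+(r_j-1)d_j$. By Eqs.~(\ref{mu}) and (\ref{m}), $\sum w_j=M$, so
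\begin{equation}
M(M-3)-\Xi=\sum_{j<k}\sigma_{jk}-\sum_j\alpha_j ,
\label{slack}
\end{equation}
where $\sigma_{jk}=2w_jw_k-r_jr_kI_{jk}$ and $\alpha_j=\Xi_j-w_j(w_j-3)$.

All $\sigma_{jk}$ are nonnegative. Indeed, $r_j\mu_j\le w_j$. If $m_k=d_k$, then $r_kd_k=w_k$ and we apply \eref{b1}. If $m_k<d_k$, then $r_k(m_k+1)\le w_k+1$ and we apply Eqs.~(\ref{b2}) and (\ref{b3}).

Next, \eref{b1} gives $\alpha_j\le0$ in each of the following cases.
\begin{itemize}
\item If $\mu_j=1$, then $\Xi_j\le-2\le w_j(w_j-3)$.
\item If $\mu_j\ge2$ and $r_j\ge2$, put $x=r_j(\mu_j+1)\le w_j+1$. Then $\Xi_j\le x(x-6)\le(x-1)(x-4)\le w_j(w_j-3)$.
\item If $r_j=1$ and $m_j>\mu_j\ge2$, then $\Xi_j\le(\mu_j+1)(\mu_j-2)\le w_j(w_j-3)$.
\end{itemize}
In the only other case, $r_j=1$ and $2\le\mu_j=m_j<d_j$, it gives $\alpha_j\le2(w_j-1)$.

If no component has $r_j=1$ and $\mu_j\ge2$, then \eref{slack} is nonnegative and we are done. Otherwise we put such a component first, so that $w_1=\mu_1$. Let $a=w_1-1\ge1$, and for $k\ge2$ let $b=w_k-1$. Equations (\ref{b1})--(\ref{b3}) and the bounds on $\alpha_k$ yield
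\begin{equation}
\sigma_{1k}-\alpha_k\ge
\begin{cases}
a+ab,&m_k=d_k,\\
a+(\tfrac32a-1)b,&m_k<d_k.
\end{cases}
\end{equation}
The left side is an integer. It is therefore at least $a$, and at least $2a$ if $b\ge1$. Since $\alpha_1\le2a$, \eref{slack} is nonnegative unless $c=1$, or $c=2$ and $w_2=1$.

Let $c=1$. Then $Y$ is nonplanar because $n\ge2$, and $\Xi=g_1+p_1-2$. \eref{castel} gives $\pi_1\le M-1$ if $M\le3$, or if $M=4$ and $n\ge3$. For $M\ge5$ it gives $2\pi_1\le(M-1)(M-2)$. So \eref{b4} implies \eref{goal}. This is the only place where we exclude $(N,M)=(6,4)$.

Let $c=2$ and $w_2=1$, and write $w=w_1=M-1$. Then $\Xi=g_1+p_1-4+I_{12}$, while $M(M-3)=w^2-w-2$. Suppose first that $Y_1$ is nonplanar. Equations (\ref{b1})--(\ref{b3}) give $I_{12}\le w+1$. For $w\ge3$, \eref{b4} gives $g_1+p_1\le(w-1)^2$, so $\Xi\le M(M-3)$. For $w=2$ it gives $g_1+p_1\le2$, so $\Xi\le1<2M-4$.

Suppose finally that $Y_1$ is planar. Then $n\ge2$ forces $m_2<d_2$, so $I_{12}\le2\nu_1$. Two conjugate points of multiplicity $\nu_1$ give $g_1\le w(w-1)/2-\nu_1(\nu_1-1)$. Therefore
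\begin{equation}
\Xi\le M(M-3)-(\nu_1-1)(\nu_1-2)\le M(M-3).
\end{equation}
This proves \eref{goal} and Theorem~\ref{thm5}. The bordered families belong to this last case, with $\nu_1=1$.

\end{document}
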